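\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\uB}{\underline{B}}
\newcommand{\oB}{\overline{B}}
\newcommand{\us}{\underline{s}}
\newcommand{\os}{\overline{s}}
\newcommand{\st}{{\ast}}
\newcommand{\hZ}{\widehat{Z}}

\begin{document}

\title{The absorbing classes of anonymous influence\\
with heterogeneous conformists and anti-conformists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Markov model of anonymous `yes'/`no' influence of Grabisch, Poindron and Rusinowska, who listed twenty absorbing classes under the assumption that all conformists share one pair of thresholds and all anti-conformists another. We drop this assumption. For any number of groups of conformist, anti-conformist and mixed agents, the first two kinds being present, we determine exactly which collections of states are absorbing classes for some group sizes and some rules. They are the unions of suitably ordered intervals that satisfy three explicit conditions. Linear inequalities in the parameters decide which of them occur in a given society. With $g$ groups and no mixed agents, the length of the list is asymptotic to $12\sqrt3\,\pi^{-5/2}(g!)^2g^{5/2}(6/\pi^2)^{g+2}$. For two groups we obtain twenty-one classes, counted with their periods, one of which is missing from the earlier list. Finally, with $n^c\geq1$ conformists, $n^a\geq1$ anti-conformists and any number of mixed agents, the possible periods are exactly $1,\ldots,\min(n^a+1,2n^c+2)$.
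\end{abstract}

\section{Introduction}

This paper deals with the long-run behavior of a society in which some agents follow the crowd and others avoid it. Influence is anonymous: an agent observes how many people say `yes', and this number determines his probability of saying `yes' in the next period.

\citet{FGR} analyzed such societies when everybody is a conformist. \citet{GPR}, hereafter GPR, added anti-conformists and mixed agents. Their main theorem is a list of twenty absorbing classes with conditions of occurrence.\footnote{Statements and numbers quoted from GPR refer to the arXiv version of June 2019.} It rests on a homogeneity assumption: all conformists begin to react at the same number of `yes' and become certain at the same number, and likewise for the anti-conformists. The society thus consists of two groups, and the proof goes through their possible transitions one by one.

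\bigskip

We remove this assumption. The society is divided into any number of groups, each with its own thresholds, and a group may be a single agent. We only require that there be at least one conformist and one anti-conformist. Three questions arise: {\it Which absorbing classes are possible in a heterogeneous society? How long can their periods be? How many classes are there?}

Theorem~\ref{th:main} answers the first question. We describe a union of intervals of sets by a word, each letter of which records the groups that say `no', hesitate, or say `yes'. Every absorbing class is described by a word satisfying an ordering rule and three conditions that involve no numerical parameter. Conversely, every such word describes an absorbing class for suitable group sizes and thresholds. For two groups, this recovers the twenty classes of GPR and reveals a twenty-first one.

Theorem~\ref{th:period} answers the second question. In the homogeneous model the period never exceeds 3. With $n^c$ conformists and $n^a$ anti-conformists having arbitrary thresholds, the possible periods are exactly the integers from 1 to $\min(n^a+1,2n^c+2)$, whatever the number of mixed agents. We also find the exact range of periods for a given number of groups.

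For the third question, we relate the classes of societies without mixed agents to interval orders. This gives their asymptotic number (Theorem~\ref{th:count}). There are already more than two thousand for four groups.

\bigskip

Section~\ref{sec:model} presents the model and the conditions under which a class occurs in a given society. Section~\ref{sec:conv} contains the classification and its consequences. Earlier work is discussed in Section~\ref{sec:lit}, and Section~\ref{sec:concl} concludes. The three theorems are proved in the appendix.

\section{The model}\label{sec:model}

\subsection{Description of the model}

Let $N$ be a set of $n$ agents. A {\it state} is the set $S\subseteq N$ of those who say `yes'. Agent $i$ has a rule $p_i:\{0,\ldots,n\}\to[0,1]$, and the society moves from $S$ to $T$ with probability
\[
\lambda_{S,T}=\prod_{i\in T}p_i(|S|)\prod_{i\notin T}\bigl(1-p_i(|S|)\bigr).
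\]
As in GPR, an agent is of one of three kinds:
\begin{itemize}
\item {\it conformist}, if $p_i$ is nondecreasing, $p_i(0)=0$ and $p_i(n)=1$;
\item {\it anti-conformist}, if $p_i$ is nonincreasing, $p_i(0)=1$ and $p_i(n)=0$;
\item {\it mixed}, if $p_i=\alpha q^c+(1-\alpha)q^a$ with $0<\alpha<1$, where $q^c$ is a conformist rule and $q^a$ an anti-conformist rule.
\end{itemize}
These agents form the sets $N^c,N^a,N^m$, of sizes $n^c,n^a,n^m$. Throughout the paper $n^c\geq1$ and $n^a\geq1$. Agents of the first two kinds are called {\it pure}. For a pure agent, $l_i$ is the largest $s$ with $p_i(s)=p_i(0)$, and $n-r_i$ is the smallest $s$ with $p_i(s)=p_i(n)$. His {\it width} is $n-r_i-l_i\geq1$.

The {\it attitude} of agent $i$ at $s$ is $0$ if $p_i(s)=0$, $1$ if $p_i(s)=1$, and $\st$ otherwise. We order attitudes by $0<\st<1$. A {\it group} is a nonempty set of agents of one kind who have the same attitude at every $s$. For pure agents this means that they share $l_i$ and $r_i$. We fix a partition of $N$ into groups $G_1,\ldots,G_g$, of which $g^c$ are conformist, $g^a$ anti-conformist and $g^m$ mixed. Different groups are allowed to have the same attitudes. Every society has such a partition, for instance into singletons.

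An {\it absorbing class} is a minimal nonempty collection of states that the process cannot leave. Its {\it period} is the greatest common divisor of the lengths of its closed walks. A class of period $k$ splits into $k$ {\it blocks}, which are visited in cyclic order, and it is {\it aperiodic} if $k=1$. A {\it cycle} is an absorbing class all of whose transitions are sure.

\subsection{Basic properties of the transitions}

A {\it profile} is a vector $z\in\{0,\st,1\}^g$. Let $\uB(z)$ be the union of the groups $G_h$ with $z_h=1$, and $\oB(z)$ the union of those with $z_h\neq0$. Their sizes are denoted by $\us(z)$ and $\os(z)$. We put
\[
\cB(z)=[\uB(z),\oB(z)]=\{S\mid \uB(z)\subseteq S\subseteq\oB(z)\},\qquad I(z)=\{\us(z),\ldots,\os(z)\}.
\]
We write $z\sqsubseteq z'$ if $z_h=z'_h$ whenever $z'_h\neq\st$. This is equivalent to $\cB(z)\subseteq\cB(z')$.

Let $z(s)$ be the profile of the attitudes at $s$. Then
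\[
\lambda_{S,T}>0\quad\Longleftrightarrow\quad T\in\cB(z(|S|)).
\]
The profiles $b^-=z(0)$ and $b^+=z(n)$ depend only on the kinds of the groups. On conformist, anti-conformist and mixed groups, $b^-$ equals $0,1,\st$ respectively, and $b^+$ equals $1,0,\st$.

A {\it word} is a nonempty sequence $Z=(z^1,\ldots,z^d)$ of profiles, called its {\it letters}. The {\it row} of group $h$ is $(z^1_h,\ldots,z^d_h)$. A word is {\it admissible} if
\begin{itemize}
\item conformist rows are nondecreasing and anti-conformist rows are nonincreasing;
\item in each mixed row, the entries other than $\st$ are equal and occupy consecutive positions.
\end{itemize}
A word remains admissible if we delete a letter, repeat a letter in place, put $b^-$ in front, or put $b^+$ at the end.

\begin{Lemma}\label{lem:adm}
\begin{enumerate}
\item[(i)] The word $(z(0),\ldots,z(n))$ is admissible. Conversely, for any group sizes with sum $n$, every admissible word of length $n+1$ from $b^-$ to $b^+$ arises from some rules.
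\item[(ii)] In an admissible word, if $i\leq j\leq k$ and $z^i,z^k\sqsubseteq z$, then $z^j\sqsubseteq z$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) For pure groups both directions are clear, reading $\st$ as $1/2$ in the converse. A mixed rule equals 0 where $q^c=q^a=0$ and equals 1 where $q^c=q^a=1$. Both sets are intervals. They cannot both be nonempty: for $s$ in the first and $s'$ in the second, $q^c$ would give $s<s'$ and $q^a$ would give $s>s'$.

Conversely, take $\alpha=1/2$. If the row has zeros on $[s_1,s_2]$, take $q^c=\mathbf 1_{s>s_2}$ and $q^a=\mathbf 1_{s<s_1}$. If it has ones there, take $q^c=\mathbf 1_{s\geq s_1}$ and $q^a=\mathbf 1_{s\leq s_2}$. If all entries are $\st$, take $q^c=s/n$ and $q^a=1-s/n$.

(ii) In every row the zeros are consecutive, and so are the ones.
\end{proof}

\begin{Lemma}\label{lem:sep}
If $s<s'$ and $\cB(z(s))\cap\cB(z(s'))=\emptyset$, then the members $i$ of some pure group satisfy $s\leq l_i<n-r_i\leq s'$. Consequently, the periods of all absorbing classes of a society add up to at most $g^c+g^a+1$.
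\end{Lemma}
\begin{proof}
Some group has attitude 0 in one of the two profiles and 1 in the other. It is pure by Lemma~\ref{lem:adm}, and the first claim follows.

Now pick one state in each block of each absorbing class. Their successors lie in distinct blocks, so their sizes $s_1<\cdots<s_K$ are distinct and the first claim applies to each pair $s_t<s_{t+1}$. One group cannot serve for two of these pairs. Hence $K-1\leq g^c+g^a$.
\end{proof}

A {\it zone} is a maximal interval $J$ of $\{0,\ldots,n\}$ on which $z(s)$ has a constant value $z(J)$. Each row changes at most twice, so there are at most $2g+1$ zones. The {\it zone graph} has an arc $J\to J'$ when $I(z(J))$ meets $J'$, that is, when
\begin{equation}\label{eq:arc}
\us(z(J))\leq\max J'\quad\text{and}\quad\min J'\leq\os(z(J)).
\end{equation}
Each of these inequalities compares a sum of group sizes with a threshold.

\begin{Proposition}[\bf conditions of occurrence]\label{prop:occ}
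The absorbing classes of a given society are exactly the collections $\cC_P=\bigcup_{J\in P}\cB(z(J))$, where $P$ is a strong component of the zone graph with no outgoing arc. The period of $\cC_P$ is the greatest common divisor of the lengths of the closed walks in $P$.
\end{Proposition}
\begin{proof}
A walk of states projects to a walk of zones. Conversely, a walk $J_0\to\cdots\to J_t$ lifts to a walk of states from any state with size in $J_0$: at step $i$, choose a set of $\cB(z(J_{i-1}))$ with size in $J_i$. Hence $\cC_P$ cannot be left, and all its states communicate. Every state leads to some $\cC_P$, so there is no other absorbing class. If $J_t=J_0$, the lift can start at its own last state. Thus closed walks have the same lengths in $P$ and in $\cC_P$.
\end{proof}

\subsection{Relation with the homogeneous model}

Theorem~1 of GPR concerns the case $g^c=g^a=1$, $g^m=0$, with thresholds $l^c,r^c,l^a,r^a$. Their table of transitions lists the nine intervals $\cB(z)$, and Proposition~\ref{prop:occ} is a direct extension of the way they use it. Their Theorem~2 adds one mixed group, whose attitudes are determined by the same four thresholds. Here mixed groups have parameters of their own.

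Proposition~\ref{prop:occ} treats one society at a time. It does not tell which classes are possible, because the same group sizes enter the inequalities (\ref{eq:arc}) for many zones, and the arcs cannot be chosen independently. We turn to this problem now.

\section{Convergence of the model}\label{sec:conv}

\subsection{The general case}

For a word $Z=(z^1,\ldots,z^d)$ we put
\[
\cC(Z)=\cB(z^1)\cup\cdots\cup\cB(z^d).
\]
We have $\emptyset\in\cC(Z)$ if and only if some letter contains no 1, and $N\in\cC(Z)$ if and only if some letter contains no 0. These properties do not depend on the group sizes.

The word $Z$ is {\it reduced} if it is admissible and $z^i\not\sqsubseteq z^j$ for all $i\neq j$. Its {\it completion} $\hZ$ is obtained by putting $b^-$ in front if $\emptyset\in\cC(Z)$ and $z^1\neq b^-$, and putting $b^+$ at the end if $N\in\cC(Z)$ and $z^d\neq b^+$. A reduced word is {\it regular} if it satisfies the following conditions:
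\begin{itemize}
\item[(R1)] If $\emptyset\in\cC(Z)$, then $b^-\sqsubseteq z^1$. If $N\in\cC(Z)$, then $b^+\sqsubseteq z^d$.
\item[(R2)] If all rows of $\hZ$ are nondecreasing, then any two consecutive letters of $\hZ$ have a $\st$ in a common row.
\item[(R3)] If all rows of $\hZ$ are nonincreasing and $\hZ$ has at least three letters, then its first or its last letter contains a $\st$.
\end{itemize}

\begin{Theorem}\label{th:main}
Fix the number and the kinds of the groups, with $g^c\geq1$, $g^a\geq1$ and $g^m\geq0$. The possible absorbing classes are exactly the collections $\cC(Z)$ with $Z$ regular, in the following sense.
\begin{enumerate}
\item[(a)] Whatever the group sizes and the rules, every absorbing class $\cC$ equals $\cC(Z)$ for a regular word $Z$ whose letters are among the profiles $z(|S|)$, $S\in\cC$.
\item[(b)] For every regular word $Z$ there are group sizes, all at least 2, and rules for which $\cC(Z)$ is the only absorbing class. They can be chosen so that the class is aperiodic if $Z$ contains a $\st$, and is a cycle otherwise.
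\item[(c)] If all groups have at least two members, then $\cC(Z)$ determines the letters of a reduced word $Z$. If moreover $g^m=0$, it determines $Z$.
\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app:main}. We add some comments.
\begin{enumerate}
\item Condition (R1) says that a class containing a consensus must contain its successors. The other two conditions concern classes on which the society reacts in one direction only. If it only follows the crowd, it can pass back and forth between two intervals only when some group hesitates in both. If it only opposes the crowd and the two extreme reactions are sure, then these two form a cycle by themselves.
\item If some row of $\hZ$ increases somewhere and some row decreases somewhere, (R2) and (R3) are void. Once both tendencies are active, every reduced word satisfying (R1) is therefore possible.
\item With three groups, (R2) and (R3) are already needed. The word $(001,101)$, with two conformist groups followed by an anti-conformist one, violates only (R2). The word $(011,001,000)$, with one conformist group followed by two anti-conformist ones, violates only (R3).
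\end{enumerate}

\subsection{The case of two groups ($g^c=g^a=1$, $g^m=0$)}

We write the attitude of the conformists first, so that $b^-=01$ and $b^+=10$.

\begin{Corollary}\label{cor:two}
In societies formed by one conformist and one anti-conformist group, each with at least two members, the possible absorbing classes and their periods are those of Table~\ref{tab:two}. There are eighteen collections, and twenty-one classes if periods are distinguished.
\end{Corollary}

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|c|c|}\hline
Word & Collection & Periods & Number in GPR\\ \hline
$01$ & $\{N^a\}$ & 1 & (1)\\
$10$ & $\{N^c\}$ & 1 & (2)\\
$01,00$ & $\{N^a,\emptyset\}$ & 2 & (3)\\
$11,10$ & $\{N,N^c\}$ & 2 & (4)\\
$01,10$ & $\{N^a,N^c\}$ & 2 & (5)\\
$01,00,10$ & $\{N^a,\emptyset,N^c\}$ & 3 & (6)\\
$01,11,10$ & $\{N^a,N,N^c\}$ & 3 & (7)\\ \hline
$0\st$ & $[\emptyset,N^a]$ & 1 & (11)\\
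$1\st$ & $[N^c,N]$ & 1 & (12)\\
$\st\st$ & $2^N$ & 1 & (20)\\
$0\st,\st0$ & $[\emptyset,N^a]\cup[\emptyset,N^c]$ & 1 & (13)\\
$\st1,1\st$ & $[N^a,N]\cup[N^c,N]$ & 1 & (14)\\
$0\st,10$ & $[\emptyset,N^a]\cup\{N^c\}$ & 1 & (15)\\
$01,1\st$ & $\{N^a\}\cup[N^c,N]$ & 1 & (16)\\
$0\st,1\st$ & $[\emptyset,N^a]\cup[N^c,N]$ & 1 & (19)\\ \hline
$01,\st0$ & $\{N^a\}\cup[\emptyset,N^c]$ & 1, 2 & (17), (8)\\
$\st1,10$ & $[N^a,N]\cup\{N^c\}$ & 1, 2 & (18), (9)\\
$\st1,\st0$ & $[N^a,N]\cup[\emptyset,N^c]$ & 1, 2 & not listed, (10)\\ \hline
\end{tabular}
\caption{Regular words for two groups}\label{tab:two}
\end{table}

\begin{proof}
Between consecutive letters of a reduced word, some group must leave its attitude in $b^-$ and some group must reach its attitude in $b^+$. This leaves 9, 13 and 2 reduced words of length 1, 2 and 3. Six of them violate (R1), namely $(00)$, $(\st0)$, $(11)$, $(\st1)$, $(01,11)$ and $(00,10)$. The other eighteen are regular and appear in the table.

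By Theorem~\ref{th:main}(a) and (c), each $\cB(z^j)$ is the set of successors of a state of the class, so it lies in one block. The first seven words contain no $\st$ and give cycles. For each of the next eight, one interval $\cB(z^j)$ contains both ends of the transition $\emptyset\to N^a$ or of $N\to N^c$, so the period is 1.

The last three words have period at most 2, and period 1 occurs by Theorem~\ref{th:main}(b). For period 2, take $n^c=2$, $n^a=4$, $l^a=r^a=2$, and $(l^c,r^c)=(2,0)$, $(0,2)$, $(0,0)$ respectively.
\end{proof}

Theorem~1 of GPR must therefore be completed. Take $n^c=n^a=2$, $l^c=r^c=0$, $l^a=2$ and $r^a=1$. None of their conditions (1)--(19) holds, so their theorem predicts the class $2^N$. However, the zones $\{0\},\{1,2\},\{3\},\{4\}$ have profiles $01,\st1,\st0,10$, and the zone graph is strongly connected and has a loop. The only absorbing class is $[N^a,N]\cup[\emptyset,N^c]$, and it is aperiodic.

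Their condition for class (19) is also too narrow. Take $n^c=2$, $n^a=4$ and $(l^c,r^c,l^a,r^a)=(2,3,1,2)$. The zones $\{0,1\},\{2\},\{3\},\{4,5,6\}$ have profiles $01,0\st,1\st,10$ and form a strongly connected graph. So this class occurs, although their requirement $n^c>r^a$ fails.

\subsection{Periodic classes}

\begin{Theorem}\label{th:period}
\begin{enumerate}
\item[(a)] Fix $g^c\geq1$, $g^a\geq1$ and $g^m\geq0$. Over all group sizes and rules, the periods of absorbing classes are exactly $1,\ldots,g^c+g^a+1$.
\item[(b)] Fix $n^c\geq1$, $n^a\geq1$, $n^m\geq0$ and an integer $w\geq1$. If all pure agents have width at least $w$, then the period $k$ of any absorbing class satisfies
\begin{equation}\label{eq:period}
k\leq\min\bigl(\lfloor n^a/w\rfloor+1,\ 2\lfloor n^c/w\rfloor+2\bigr).
\end{equation}
If $w\leq n^c$, every $k\geq1$ satisfying (\ref{eq:period}) is the length of a cycle in some such society.
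\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app:period}. For $w=1$ the rules are unrestricted, and the possible periods are exactly $1,\ldots,\min(n^a+1,2n^c+2)$. Period $k$ thus needs $k-1$ anti-conformists but only $\lceil k/2\rceil-1$ conformists, and mixed agents can replace neither.

The bound also has a simple form in terms of the reactiveness used by GPR, which is $n$ divided by the width. If no pure agent has reactiveness above $\gamma$, then all periods are at most $1+\gamma n^a/n$. In particular, there is no periodic class when the proportion of anti-conformists is below $1/\gamma$.

\subsection{The pure case when $g$ tends to infinity}

Let $g^m=0$, and let $\kappa(g^c,g^a)$ be the number of regular words. By Theorem~\ref{th:main}, this is the number of possible absorbing classes, described in terms of the groups $G_1,\ldots,G_g$ and without distinguishing periods. We have seen that $\kappa(1,1)=18$.

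\begin{Theorem}\label{th:count}
As $g=g^c+g^a$ tends to infinity, uniformly in $g^c,g^a\geq1$,
\[
\kappa(g^c,g^a)\sim\frac{12\sqrt3}{\pi^{5/2}}\,(g!)^2\,g^{5/2}\left(\frac{6}{\pi^2}\right)^{g+2}.
\]
\end{Theorem}

The proof, in Appendix~\ref{app:count}, also gives $\kappa\geq128$ for $g=3$ and $\kappa\geq2112$ for $g=4$. The leading term does not depend on how the groups are split between the two kinds. A single anti-conformist group produces asymptotically as many classes as an even split.

\section{Related literature}\label{sec:lit}

The model, the use of intervals of sets and the question of listing the absorbing classes are taken from GPR, which is the closest work. Unions of intervals already appear as absorbing classes of conformist societies in \citet{GR} and \citet{FGR}. \citet{Poindron} extends the framework of \citet{GR} to non-conformist societies, and studies groups defined by the signs of influence.

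Following the dynamics through the number of `yes'-agents goes back to the threshold model of \citet{Granovetter}. \citet{GL} introduce anti-conformists in that model and study its absorbing states and cycles. On the complete network they treat uniform and Gaussian thresholds, and arbitrary distributions with one type of anti-conformist. Those dynamics are deterministic, and correspond to words without $\st$. \citet{RR} allow many types of coordinators and anticoordinators, again with deterministic responses. They identify invariant sets under asynchronous updating and also examine synchronous updating. \citet{VACF} characterize the Nash equilibria of such populations, and \citet{HC} study the periods of majority dynamics on graphs with one nonconformist. To our knowledge, these works contain neither the list of possible classes for heterogeneous stochastic rules nor the exact range of periods in Theorem~\ref{th:period}(b).

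Our proofs borrow three combinatorial tools. Cyclic permutations with a given descent set were counted by \citet{GeRe} and \citet{ET}. We need only their existence, for which we include a short proof. For odd $k$, the permutation $\sigma_k$ of the appendix is the cycle of \citet{Stefan} from interval dynamics. Theorem~\ref{th:count} relies on the representation of interval orders in \citet{Fishburn} and on their asymptotic enumeration by \citet{BK}.

\section{Concluding remarks}\label{sec:concl}

For societies containing both conformists and anti-conformists, the absorbing classes can be classified without any homogeneity assumption. Our findings are as follows:
\begin{itemize}
\item When group sizes are free, the possible classes are described by the regular words.
\item The shortness of the list for two groups is due to homogeneity. With $g$ pure groups it grows like $(g!)^2$, up to an exponential factor.
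\item Long periods require many groups, many anti-conformists and many conformists. Mixed agents do not enlarge the range of periods.
\end{itemize}
For more than two groups, we have not listed all the periods that one given collection can have. Nor have we listed the families of classes that can coexist. Proposition~\ref{prop:occ} settles both points for any given society, but a description free of parameters remains to be found.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

For necessity we keep the maximal profiles used by a class. For sufficiency, in the main case, we pick a set in each interval and choose the group sizes so that these sets are visited along a cyclic permutation. Both directions use the following fact.
\begin{itemize}
\item[(F)] If all rows of $\hZ$ are nondecreasing, then $\emptyset,N\notin\cC(Z)$, and hence $\hZ=Z$.
\end{itemize}
Indeed, if $\emptyset\in\cC(Z)$, then $\hZ$ begins with $b^-$. An anti-conformist row then consists of ones, which contradicts $\emptyset\in\cC(Z)$. If $N\in\cC(Z)$, then $\hZ$ ends with $b^+$ and such a row consists of zeros, again a contradiction.

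\subsection{Necessity and uniqueness}

Let $\cC$ be an absorbing class and $X=\{|S|\mid S\in\cC\}$. Every state of $\cC$ has a predecessor in $\cC$, so $\cC=\bigcup_{s\in X}\cB(z(s))$. For each $\sqsubseteq$-maximal profile of $\{z(s)\mid s\in X\}$, choose one $s\in X$ at which it is attained. Call the chosen numbers $s_1<\cdots<s_d$ and put $z^j=z(s_j)$. Then $Z=(z^1,\ldots,z^d)$ is reduced and $\cC=\cC(Z)$.

For $s\in X$, let $\phi(s)$ be the least $j$ with $z(s)\sqsubseteq z^j$. Since $\phi(s_j)=j$, the map $\phi$ is onto $\{1,\ldots,d\}$. We claim that it is nondecreasing. Suppose that $s<s'$ and $j=\phi(s)>j'=\phi(s')$. If $s\leq s_{j'}$, then Lemma~\ref{lem:adm}(ii) applied to $s\leq s_{j'}<s_j$ gives $z^{j'}\sqsubseteq z^j$, which is false. If $s>s_{j'}$, the same lemma applied to $s_{j'}<s<s'$ gives $z(s)\sqsubseteq z^{j'}$, contrary to the definition of $j$. This proves the claim. In particular,
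\begin{equation}\label{eq:ends}
z(\min X)\sqsubseteq z^1\quad\text{and}\quad z(\max X)\sqsubseteq z^d,
\end{equation}
and (R1) follows.

Suppose that (R2) fails. By (F), $\hZ=Z$, so for some $j$ the letters $z^j$ and $z^{j+1}$ have no common $\st$. As the rows are nondecreasing, $\oB(z^j)\subseteq\uB(z^{j+1})$. Put $x=\os(z^j)\in X$ and
\[
\cC^-=\bigcup_{i\leq j}\cB(z^i),\qquad \cC^+=\bigcup_{i>j}\cB(z^i).
\]
Sets in $\cC^-$ have size at most $x$, and sets in $\cC^+$ have size at least $x$. If $\phi(x)\leq j$, then $\phi(|S|)\leq j$ for all $S\in\cC^-$, so $\cC^-$ cannot be left. Then $\cC^-=\cC$, and $\phi$ is not onto. If $\phi(x)>j$, the same contradiction arises with $\cC^+$. Hence (R2) holds.

For (R3), let $\hZ=(y^1,\ldots,y^k)$ have nonincreasing rows, and suppose that $y^1$ and $y^k$ contain no $\st$. Write $\cB(y^1)=\{S\}$ and $\cB(y^k)=\{T\}$. By (R1), $S,T\in\cC$. Every set of $\cC$ lies between $T$ and $S$, so $|T|=\min X$ and $|S|=\max X$. If $T=\emptyset$, then $y^1=b^-=z(|T|)$. Otherwise $y^1=z^1$, and (\ref{eq:ends}) gives $z(|T|)=y^1$ because $y^1$ has no $\st$. Likewise $z(|S|)=y^k$. Thus $S$ and $T$ lead surely to each other, so $\cC=\{S,T\}$ and $|X|\leq2$. The letters of $\hZ$ are of the form $z(s)$ with $s\in X$, and they are distinct because $Z$ is reduced and satisfies (R1). Hence $k\leq2$. This proves (a).

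For (c), let $z$ be a profile. Choose $S\in\cB(z)$ containing a nonempty proper part of each group with $z_h=\st$. Then $S\in\cB(z')$ only if $z\sqsubseteq z'$. So the letters of $Z$ are the maximal profiles $z$ with $\cB(z)\subseteq\cC(Z)$. If $g^m=0$, two distinct letters differ in a pure row, and the monotonicity of this row fixes their order.

\subsection{Cyclic permutations}

For $k\geq1$ put $\mu=\lfloor k/2\rfloor+1$. Let $\sigma_k$ be the permutation of $\{1,\ldots,k\}$ whose list of values is $\mu$ followed by all other values in decreasing order. For $2\leq t\leq\lceil k/2\rceil$ it maps
\[
t\mapsto k+2-t\mapsto t-1,
\]
and it maps 1 to $\mu$. So the orbit of $\lceil k/2\rceil$ contains every element, and $\sigma_k$ is cyclic.

The {\it pattern} of a permutation $\tau$ is the sequence of signs of $\tau(t+1)-\tau(t)$, $1\leq t<k$.

\begin{Lemma}\label{lem:pattern}
For $k\geq3$, every nonconstant sequence of $k-1$ signs is the pattern of a cyclic permutation of $\{1,\ldots,k\}$.
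\end{Lemma}
\begin{proof}
The pattern $(+,-,\ldots,-)$ is that of $\sigma_k$. For $k\geq4$, the pattern $(-,+,\ldots,+,-)$ is that of the cyclic permutation with values $k-1,1,2,\ldots,k-3,k,k-2$.

We proceed by induction on $k$. Conjugation by $t\mapsto k+1-t$ reverses the order of the signs. So it remains to treat the sequences $(+,\epsilon)$ and $(-,\epsilon,-)$ with $\epsilon$ nonconstant. Exchanging two consecutive values that stand in nonadjacent positions does not change the pattern. If the two values belong to different cycles, the exchange merges these cycles.

For $(+,\epsilon)$, take a cyclic permutation $\tau$ of $\{2,\ldots,k\}$ with pattern $\epsilon$, and put $\tau(1)=1$. Since $\tau(2)\neq2$, we can exchange the values 1 and 2.

For $(-,\epsilon,-)$, take a cyclic permutation $\tau$ of $\{2,\ldots,k-1\}$ with pattern $\epsilon$, and put $\tau(1)=k$, $\tau(k)=1$. The inner cycle has length at least 3, so $\tau(2)\neq k-1$ or $\tau(k-1)\neq2$. Exchange the values $k-1$ and $k$ in the first case, and the values 1 and 2 otherwise.
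\end{proof}

\subsection{Sufficiency}

Let $Z$ be regular, and let $Y=(y^1,\ldots,y^k)$ be $\hZ$, possibly with some letters repeated in place. By (R1), $\cC(Y)=\cC(Z)$.

\begin{Lemma}\label{lem:real}
Fix group sizes and a nondecreasing map $\psi:\{0,\ldots,n\}\to\{1,\ldots,k\}$ with $\psi(0)=1$ and $\psi(n)=k$. Let $H$ be the digraph on $\{1,\ldots,k\}$ with arcs $t\to\psi(s)$ for $s\in I(y^t)$. If $H$ is strongly connected, there are rules for which $\cC(Z)$ is the only absorbing class, and its period divides the length of every closed walk of $H$.
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:adm}(i) there are rules with $z(s)=y^{\psi(s)}$ for $0<s<n$. By the definition of $\hZ$, this equality also holds at $s=0$ if $\emptyset\in\cC(Z)$, and at $s=n$ if $N\in\cC(Z)$. Hence $\cC(Z)$ cannot be left. Walks of $H$ lift to walks of states as in Proposition~\ref{prop:occ}, so $\cC(Z)$ is an absorbing class with a period as stated. Every state other than $\emptyset$ and $N$ enters $\cC(Z)$ in one step, and $\emptyset$ and $N$ lead to such states. So there is no other absorbing class.
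\end{proof}

It remains to choose $Y$, the sizes and $\psi$. If $Z$ contains no $\st$, all transitions in the resulting class are sure, so it is a cycle. We distinguish three cases.

\paragraph{Case 1: all rows of $\hZ$ are nondecreasing.}
Take $Y=\hZ$, which equals $Z$ by (F). Give $2g+1$ members to each group whose row contains a $\st$, and two members to every other group. Put $a_j=\us(z^j)$. Since $z^j\not\sqsubseteq z^{j+1}$, some row reaches 1 at position $j+1$. Together with (F), this gives $0<a_1<\cdots<a_d<n$.

The difference $\os(z^j)-a_{j+1}$ is the total size of the groups with $\st$ in both $z^j$ and $z^{j+1}$, minus the total size of those passing from 0 to 1. The latter groups have no $\st$ in their rows. By (R2), the difference is at least $(2g+1)-2g=1$.

Let $\psi(s)$ be the largest $j$ with $a_j<s$, or 1 if there is none. For $j<d$ we have $a_{j+1}+1\in I(z^j)$, which gives the arc $j\to j+1$. The size $a_j\in I(z^j)$ gives the arc $j\to j-1$ for $j>1$, and a loop for $j=1$. So $H$ is strongly connected and the class is aperiodic.

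\paragraph{Case 2: all rows of $\hZ$ are nonincreasing, and its first or last letter contains a $\st$.}
Take $Y=\hZ$ and give $k+1$ members to each group. If $y^1$ contains a $\st$, put
\[
\psi(s)=\min\bigl(k,\max(1,\,s-\os(y^1)+k)\bigr).
\]
Then $\psi$ takes all its $k$ values on $I(y^1)$, so $1\to t$ for all $t$. Also $\us(y^t)\leq\us(y^1)$, so $t\to1$ for all $t$.

If instead $y^k$ contains a $\st$, put $\psi(s)=\min\bigl(k,\max(1,\,s-\us(y^k)+1)\bigr)$. Then $k\to t$ for all $t$, and $t\to k$ because $\os(y^t)\geq\os(y^k)$. In both situations $H$ is strongly connected and has a loop.

\paragraph{Case 3: all other words.}
Now some row of $\hZ$ decreases somewhere. By (R3), either some row increases somewhere, or $\hZ$ consists of two letters without $\st$. If $Z$ has no $\st$, take $Y=\hZ=Z$. Otherwise, repeat a letter of $\hZ$ containing a $\st$ until the length $k$ is a prime greater than $g+1$.

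For $1\leq t<k$, say that a group {\it allows} the sign $+$ at step $t$ if its row in $Y$ has no 1 in positions $\leq t$ and no 0 in positions $>t$. It allows $-$ if the same holds with 0 and 1 exchanged. Admissibility has two consequences:
\begin{itemize}
\item If $y^t_h<y^{t+1}_h$, then group $h$ allows $+$ at step $t$. If $y^t_h>y^{t+1}_h$, it allows $-$.
\item If $y^t_h=y^{t+1}_h=\st$, then group $h$ allows some sign at step $t$. For a pure group this follows from monotonicity. For a mixed group, the entries other than $\st$ are equal and lie on one side of the step.
\end{itemize}
Consecutive letters of $Y$ are distinct or share a $\st$. We can therefore choose at each step a sign allowed by some group.

If $k=2$, choose $-$ and let $\tau$ be the transposition. If $k\geq3$, each of the two signs is allowed at some step. Changing one choice if necessary, we make the sequence of signs nonconstant. Let $\tau$ be a cyclic permutation with this pattern (Lemma~\ref{lem:pattern}).

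We now construct the groups together with sets $S_1,\ldots,S_k$. Each group $h$ first receives two agents, who belong to $S_j$ if and only if $y^j_h=1$. Then, for each step $t$, one group allowing the chosen sign receives
\[
(2g+1)\,|\tau(t+1)-\tau(t)|
\]
further agents. They belong to $S_j$ exactly for $j>t$ if the sign is $+$, and exactly for $j\leq t$ if it is $-$. Because the signs are allowed, $S_j\in\cB(y^j)$ for all $j$. Moreover, for some constant $c$,
\[
|S_j|=c+(2g+1)\tau(j)+e_j\qquad\text{with }0\leq e_j\leq2g.
\]
So the sizes $|S_j|$ are distinct and ordered like the numbers $\tau(j)$. Choose a nondecreasing $\psi$ with values in $\{1,\ldots,k\}$ and $\psi(|S_j|)=\tau(j)$ for all $j$. Then $H$ contains the cycle $j\to\tau(j)$ through all its vertices, and Lemma~\ref{lem:real} applies.

If $Z$ contains a $\st$, the period divides the prime $k$, and it is at most $g+1<k$ by Lemma~\ref{lem:sep}. So it equals 1. This completes the proof of (b).\qed

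\section{Proof of Theorem~\ref{th:period}}\label{app:period}

\subsection{Fixed numbers of groups}

The upper bound is in Lemma~\ref{lem:sep}. Let $k\leq g^c+g^a+1$. Start with the letter equal to 0 on conformist groups and 1 on all others. Switch the pure groups one at a time, beginning with an anti-conformist group and then a conformist group, and stop when there are $k$ letters.

This word $Z$ is reduced. Every letter contains a 0. If $g^m>0$, every letter contains a 1, and otherwise the first letter is $b^-$. So (R1) holds and $\hZ=Z$. Some row decreases if $k\geq2$, and some row increases if $k\geq3$. Hence $Z$ is regular, and Theorem~\ref{th:main}(b) gives a cycle of length $k$.

\subsection{Fixed numbers of agents}

For a permutation $\tau$ of $\{1,\ldots,K\}$, define its total ascent and total descent by
\[
A(\tau)=\sum_{t<K}\max\bigl(0,\tau(t+1)-\tau(t)\bigr),\qquad D(\tau)=\sum_{t<K}\max\bigl(0,\tau(t)-\tau(t+1)\bigr).
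\]

\begin{Lemma}\label{lem:AD}
If $\tau$ is cyclic, then $D(\tau)\geq K-1$ and $A(\tau)\geq\lceil K/2\rceil-1$. Both are equalities for $\sigma_K$.
\end{Lemma}
\begin{proof}
Say that step $t$ crosses level $j$ upwards if $\tau(t)\leq j<\tau(t+1)$, and downwards if $\tau(t+1)\leq j<\tau(t)$. Then $A$ and $D$ count the upward and downward crossings of the levels $1,\ldots,K-1$.

If level $j$ is never crossed downwards, the values $1,\ldots,j$ come first. Then $\tau$ preserves $\{1,\ldots,j\}$, which is impossible. Hence $D\geq K-1$.

Let $1\leq j<K/2$. If level $j$ is never crossed upwards, $\tau$ maps $\{K-j+1,\ldots,K\}$ onto $\{1,\ldots,j\}$. If level $K-j$ is never crossed upwards, $\tau$ maps the second set onto the first. Both cannot happen, since the union would be a proper invariant set. There are $\lceil K/2\rceil-1$ such pairs of levels, and they are disjoint. This gives the bound on $A$. The equalities for $\sigma_K$ follow from its definition.
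\end{proof}

\paragraph{Upper bound.}
Let $\cC$ have period $k$, and let $X$ be the set of sizes of its states. States of $\cC$ of equal size have the same successors and lie in the same block. So each $s\in X$ has a {\it color} in $\mathbb Z/k\mathbb Z$, which increases by one at each transition. By Lemma~\ref{lem:sep}, sizes of different colors differ by at least $w$.

List $X$ in increasing order and cut the list into maximal {\it runs} of constant color. Between elements of different runs there is a change of color, so they too differ by at least $w$.

Let $T(s)$ consist of the pure agents with attitude 1 at $s$, together with the mixed agents whose attitude is never 0. The other mixed agents never have attitude 1, so $T(s)\in\cB(z(s))$. Thus $f(s)=|T(s)|$ maps $X$ into $X$ and increases the color by one. Along any increasing sequence of arguments, the increases of $f$ add up to at most $n^c$ and its decreases to at most $n^a$.

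Choose a representative $x$ in each run, and send that run to the run containing $f(x)$. This map has a cycle. Its length $K$ is a multiple of $k$, because of the colors. Let $x_1<\cdots<x_K$ be the representatives on the cycle, and let $\tau$ be the cyclic permutation such that $f(x_t)$ lies in the run of $x_{\tau(t)}$. The numbers $f(x_t)$ are ordered like the $\tau(t)$ and are at least $w$ apart. Therefore
\[
wA(\tau)\leq n^c\quad\text{and}\quad wD(\tau)\leq n^a.
\]
Since $k\leq K$, Lemma~\ref{lem:AD} gives (\ref{eq:period}).

\paragraph{Construction.}
Let $w\leq n^c$, let $k$ satisfy (\ref{eq:period}), and write $\sigma=\sigma_k$. Put $x_t=n^c+w(t-1)$ for $1\leq t\leq k$, so that $x_k\leq n^c+n^a$.

For each $t<k$, take $w|\sigma(t+1)-\sigma(t)|$ agents and give them $l_i=x_t$ and $n-r_i=x_{t+1}$. They are conformists if $\sigma(t+1)>\sigma(t)$, and anti-conformists otherwise. By Lemma~\ref{lem:AD} and (\ref{eq:period}), there are enough agents of each kind. Give the remaining pure agents $l_i=0$ and $n-r_i=x_1$. All widths are at least $w$. Give the mixed agents attitude 0 on $\{1,\ldots,n-1\}$. If there are any, then $x_k<n$.

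A state of size $x_t$ now has a sure successor $S_t$. We have $S_k=N^c$ and $\sigma(k)=1$, so $|S_k|=x_{\sigma(k)}$. Also $|S_{t+1}|-|S_t|=w(\sigma(t+1)-\sigma(t))$. Hence $|S_t|=x_{\sigma(t)}$ for all $t$, and the transitions $S_t\to S_{\sigma(t)}$ form a cycle of length $k$.\qed

\section{Proof of Theorem~\ref{th:count}}\label{app:count}

Call a {\it scheme} a set of intervals $[\alpha,\beta]$ with endpoints in $\{0,\ldots,d\}$, for some $d\geq0$, such that each of $0,\ldots,d$ is both a left and a right endpoint. A scheme always contains $[0,0]$ and $[d,d]$. Let $\rho_k$ be the number of schemes with $k$ intervals, and $e(g,k)$ the number of surjections from a $g$-set onto a $k$-set.

We use two known results. First, every finite interval order has a unique representation by intervals, possibly repeated, with this endpoint property \citep{Fishburn}. Two elements receive the same interval exactly when they have the same predecessors and successors. So $\rho_k$ counts the unlabelled interval orders on $k$ points with no such pair, which are called rigid. Second, with $\theta=6/\pi^2$, Theorems~3 and~6 of \citet{BK} give a constant $D_0>0$ such that
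\begin{equation}\label{eq:BK}
\rho_k\sim D_0\,k!\sqrt k\,\theta^k,\qquad
L_g:=\sum_{k=1}^g\rho_k\,e(g,k)\sim\frac{12\sqrt3}{\pi^{5/2}}(g!)^2\sqrt g\,\theta^g .
\end{equation}

Let $g^m=0$ and let $Z$ be admissible of length $d$. Row $h$ equals $b^-_h$ in positions $j\leq\alpha_h$, equals $\st$ for $\alpha_h<j\leq\beta_h$, and equals $b^+_h$ for $j>\beta_h$, for unique integers $0\leq\alpha_h\leq\beta_h\leq d$. For $1\leq j<d$ we have
\[
z^{j+1}\not\sqsubseteq z^j\iff j=\alpha_h\text{ for some }h,\qquad
z^j\not\sqsubseteq z^{j+1}\iff j=\beta_h\text{ for some }h.
\]
By Lemma~\ref{lem:adm}(ii), $Z$ is reduced as soon as consecutive letters are incomparable. So $Z$ is reduced if and only if the intervals $[\alpha_h,\beta_h]$, together with $[0,0]$ and $[d,d]$, form a scheme.

Suppose that $Z$ is reduced and no group has the interval $[0,0]$ or $[d,d]$. Then $b^-\sqsubseteq z^1$ and $b^+\sqsubseteq z^d$. So (R1) holds, and every constant row of $\hZ$ consists of $\st$. The hypothesis of (R2) makes the anti-conformist rows constant, and that of (R3) makes the conformist rows constant. Hence $Z$ is regular.

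We count words according to the number $k$ of distinct intervals given to the groups. The scheme has $k+2$, $k+1$ or $k$ elements, according as none, one or both of $[0,0]$ and $[d,d]$ are among them. This yields
\begin{equation}\label{eq:sandwich}
\sum_{k=1}^g\rho_{k+2}\,e(g,k)\ \leq\ \kappa(g^c,g^a)\ \leq\ \sum_{k=1}^g(\rho_{k+2}+2\rho_{k+1}+\rho_k)\,e(g,k).
\end{equation}
The values $\rho_3,\ldots,\rho_6=2,5,16,61$ give the lower bounds 128 and 2112.

Fix $0<\varepsilon<1$. Since $\rho_k=O(k!)$ and $e(g,k)\leq g^g$, the terms with $k\leq(1-\varepsilon)g$ contribute at most $g^{(2-\varepsilon)g+O(1)}=o(L_g)$ to each sum in (\ref{eq:BK}) and (\ref{eq:sandwich}). For the other $k$, both coefficients of $e(g,k)$ in (\ref{eq:sandwich}) equal $(1+o(1))\theta^2k^2\rho_k$, uniformly. Therefore
\[
(1-\varepsilon)^2-o(1)\ \leq\ \frac{\kappa(g^c,g^a)}{\theta^2g^2L_g}\ \leq\ 1+o(1),
\]
with error terms that depend only on $g$ and $\varepsilon$. As $\varepsilon$ is arbitrary, (\ref{eq:BK}) gives the theorem.\qed

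\end{document}
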